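\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sem}{\setminus}
\newcommand{\subs}{\subseteq}
\newcommand{\empt}{\emptyset}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\lp}{\mathsf{lp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sfc}{\textsc{Set Function Edge Cover}}
\newcommand{\prob}[2]{\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
\underline{\textsc{#1}}\\ #2\end{minipage}}\end{center}}

\title{Extending the 2-approximation for semi-uncrossable\\ set families to integer requirements}
\author{Claude}
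\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nutov proved that a min-cost edge cover of a semi-uncrossable set family can be approximated within a factor of $2$. His theorem concerns $0,1$ requirements. He asked whether Jain's $2$-approximation for skew-supermodular integer requirements also extends to a wider class.

We show that it does. We define \textbf{semi-skew-supermodular} functions and round their cut LP within a factor of $2$, although its extreme points may have no edge of value at least $1/2$. For example, we obtain ratio $2$ for finding a min-cost subgraph that has prescribed numbers of edge-disjoint paths between node pairs, and in which each component has either no terminal or at least $k$ terminals. This ratio was known for demands at most $1$; for general demands, treating the two requirements separately gives $4$.

We also strengthen Nutov's theorem for every semi-uncrossable family. The ratio remains $2$ when arbitrary degree lower bounds are added and, if edges may be bought repeatedly, when any monotone integer requirement is added.
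\end{abstract}

\section{Introduction}\label{s:intro}

Throughout, $G=(V,E)$ is an undirected graph, possibly with parallel edges. We write $\de_J(S)$ for the edges of $J$ that have exactly one end in $S$, and put $d_J(S)=|\de_J(S)|$ and $\de(S)=\de_E(S)$. We study the following problem.

\prob{Set Function Edge Cover}{\emph{Input:} A graph $G=(V,E)$, costs $c_e\ge0$, and $f:2^V\to\mathbb{Z}_{\ge0}$ with $f(\empt)=f(V)=0$.\\
\emph{Output:} A min-cost $J\subs E$ that \textbf{covers} $f$, meaning that $d_J(S)\ge f(S)$ for all $S\subs V$.}

Its \textbf{cut LP} minimizes $\sum_e c_ex_e$ over all $x\in[0,1]^E$ such that $x(\de(S))\ge f(S)$ for all $S$. We assume that the instance is feasible. Unless stated otherwise, we also make the usual assumption that evaluating $f$ and finding a violated constraint of the cut LP take polynomial time. Covering a set family $\FF$ is the case where $f$ is its indicator $\one_\FF$.

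Two sets $A,B$ \textbf{overlap} if $A\cap B$, $A\sem B$ and $B\sem A$ are non-empty. A set $S$ is \textbf{positive} if $f(S)>0$. Three inequalities will be relevant:
\begin{align}
f(A\cap B)+f(A\cup B)&\ge f(A)+f(B), \label{e:1}\\
f(A\sem B)+f(B\sem A)&\ge f(A)+f(B), \label{e:2}\\
f(A\cap B)+f(A\sem B)&\ge f(A)+2f(B). \label{e:3}
\end{align}
A function $f$ is:
\begin{itemize}
\item \textbf{skew-supermodular} if any two overlapping positive sets satisfy (\ref{e:1}) or (\ref{e:2});
\item \textbf{proper} if $f(S)=f(V\sem S)$ for all $S$, and $f(X\cup Y)\le\max\{f(X),f(Y)\}$ for disjoint $X,Y$;
\item \textbf{monotone} if $f(X)\ge f(Y)$ whenever $\empt\ne X\subs Y$.
\end{itemize}
Proper functions are skew-supermodular \cite{GGPSTW}. A family is called \textbf{uncrossable}, proper or monotone if its indicator is skew-supermodular, proper or monotone, respectively. A family $\FF$ is \textbf{semi-uncrossable} if for all $A,B\in\FF$ it contains both differences $A\sem B$ and $B\sem A$, or it contains $A\cap B$ together with the union or one of the differences.

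Ratio $2$ was obtained for proper families by Goemans and Williamson \cite{GW}, and for uncrossable families by Williamson, Goemans, Mihail and Vazirani \cite{WGMV}. The latter result has two incomparable extensions with the same ratio. Jain \cite{J} handled skew-supermodular functions by iterative rounding. Nutov \cite{N} handled semi-uncrossable families by the primal-dual method, and applied this to \emph{combinations} of problems, such as a Steiner forest with a lower bound on the size of its components. Neither theorem applies to this combination once the demands may exceed $1$, and \cite{N} ends by asking whether Jain's theorem holds for a larger class of functions. We give such a class.

\begin{definition}\label{d:main}
A set $A$ is a \textbf{host} of $f$ if $f(A)=1$ and
\begin{equation}\label{e:host}
\max\{f(S\cup X),f(X)\}=\max\{f(S),f(X)\}\qquad\text{for all }X\subs A,\ S\subs V\sem X .
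\end{equation}
The function $f$ is \textbf{semi-skew-supermodular} if any two overlapping positive sets can be named $A,B$ so that one of (\ref{e:1}), (\ref{e:2}), (\ref{e:3}) holds or $A$ is a host.
\end{definition}

Condition (\ref{e:host}) says that moving a part $X$ of a host across a cut does not affect requirements above $f(X)$. Every skew-supermodular function belongs to the class. Jain's algorithm relies on the fact that, for such a function, every non-zero extreme point of the cut LP has an edge of value at least $1/2$. In our class this is false.

\medskip\noindent
\textbf{Example 1.} Take clients $s,t,w,a,b$, depots $\rho_1,\rho_2,\rho_3$, and the nine edges
\[
st,\quad sw,\quad tw,\quad sa,\quad tb,\quad ab,\quad a\rho_1,\quad b\rho_2,\quad w\rho_3 .
\]
Let $f(S)=1$ if $S$ contains exactly one of $s,t$ or is a non-empty set of clients, and let $f(S)=0$ otherwise. Sets of the first kind form a proper family and sets of the second kind are hosts, so $f$ is semi-skew-supermodular.

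The vector $x\equiv1/3$ is feasible: there are three edge-disjoint $st$-paths, and identifying the depots gives the $3$-edge-connected prism. It satisfies with equality the constraints of the five client singletons and of
\[
\{s,t,w\},\quad\{s,t,w,a,b\},\quad\{s,a,\rho_1\},\quad\{t,b,\rho_2\}.
\]
Comparing the last two with $\{s\}$ and $\{t\}$ gives $x_{sa}=x_{ab}=x_{tb}$. The equations of $\{s,t,w\},\{a\},\{b\}$ and of their union give $x_{sa}+x_{ab}+x_{tb}=1$. The values on the depot edges, and then on the triangle $stw$, are now determined. Hence $x$ is an extreme point. In particular, no skew-supermodular function defines the same polytope.

\medskip
Our main result is that the factor $2$ survives nevertheless.

\begin{theorem}\label{t:main}
For \sfc{} with semi-skew-supermodular $f$, a solution of cost at most twice the optimum of the cut LP can be found in polynomial time.
\end{theorem}

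The algorithm follows Jain's as long as some edge has value at least $1/2$. When none does, we find a host whose boundary has value exactly $1$, and buy several edges inside it at once. To choose them, we replace the outside by a single node of fractional degree $1$ whose edges are free to move. Jain's counting argument has room for this one extra constraint. At the end the added node is a leaf, so no demand is routed through it.

Several papers go beyond uncrossable families at the price of a larger ratio. For $\gamma$-pliable families, ratio $16$ was shown in \cite{BCGI} and ratio $7$ in \cite{N7}. Nutov and Koren \cite{NK} obtain $4.542$ for strongly pliable families. Families with the disjointness property are reduced to single-root problems in \cite{NV,ZX}. Ratios below $2$ are known in special cases, such as monotone families \cite{CDW} and \textsc{Steiner Forest} \cite{AGHJM,GT}. All these results concern $0,1$ requirements. Jain's method has been extended to element connectivity \cite{FJW} and to functions that uncross only locally \cite{DKK}; both extensions work by establishing the $1/2$ property that fails in Example~1.

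As in \cite{N}, our applications are combinations of two problems on the same graph. Meeting two requirements $g,h$ simultaneously is the same as covering $\max\{g,h\}$. Call a family \textbf{terminal-monotone} if it has the form
\[
\{S\subs V\sem R:\ S\cap T\in\MM\},
\]
where $T$ (the terminals) and $R$ (the depots) are disjoint node sets and $\MM$ is a monotone family of non-empty subsets of $T$.

\begin{theorem}\label{t:comb}
The function $\max\{g,h\}$ is semi-skew-supermodular in each of the following cases.
\begin{enumerate}[(i)]
\item $g$ is a proper function and $h$ is the indicator of a terminal-monotone family.
\item $g$ is the indicator of an uncrossable family and $h$ is the indicator of a monotone family.
\item $g$ is skew-supermodular, $h$ is monotone, and every positive value of $h$ is at least $2\max_S g(S)$.
\end{enumerate}
\end{theorem}

All fifteen semi-uncrossable combinations tabulated in \cite{N} fall under (i) or (ii). Case (i) allows arbitrary integer values in their proper part.

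Our class does not contain every semi-uncrossable family (see Section~\ref{s:concl}). For arbitrary semi-uncrossable families we prove a second, much simpler extension. Its case $h=0$ is the main theorem of \cite{N}. Here we use the oracle of \cite{N} in place of LP separation. Namely, for any edge set $I$ we can compute the inclusion-minimal members, or \textbf{cores}, of $\FF^I=\{S\in\FF:d_I(S)=0\}$.

\begin{theorem}\label{t:pd}
Let $\FF$ be semi-uncrossable and let $h$ be a monotone function given by a value oracle. Covering $\max\{\one_\FF,h\}$ at minimum cost admits approximation ratio $2$ in each of the following cases.
\begin{enumerate}[(i)]
\item Only singletons have positive value in $h$, so that $h$ prescribes lower bounds on degrees.
\item Any number of copies of an edge $e$ may be bought, at cost $c_e$ each.
\end{enumerate}
\end{theorem}

Thus we keep the ratio $2$ and widen the range of requirements; we do not lower the ratio for set families. Section~\ref{s:comb} contains the proof of Theorem~\ref{t:comb} and the applications. Theorems~\ref{t:main} and~\ref{t:pd} are proved in Sections~\ref{s:main} and~\ref{s:pd}.

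\section{Applications}\label{s:comb}

We begin by proving Theorem~\ref{t:comb}. Let $f=\max\{g,h\}$ and let $A,B$ be overlapping positive sets. In all three cases $g$ is skew-supermodular. So if $f$ agrees with $g$ on both sets, then (\ref{e:1}) or (\ref{e:2}) follows from $f\ge g$. We may therefore assume that $f(A)=h(A)>g(A)$.

In case (i) we show that $A$ is a host. Let $X\subs A$ and $S\subs V\sem X$. Since $g$ is proper, each of $g(S),g(X),g(S\cup X)$ is at most the maximum of the other two, so $g$ satisfies (\ref{e:host}). If $X$ contains a terminal then $h(X)=1$, and (\ref{e:host}) for $f$ is obtained from (\ref{e:host}) for $g$ by taking the maximum of each side with $1$. Otherwise $X$ contains neither a terminal nor a depot. Then $h(S\cup X)=h(S)$, and (\ref{e:host}) follows again.

In case (ii), $f\le1$ and $f(X)=1$ for every non-empty $X\subs A$, so $A$ is a host.

In case (iii), if $h(B)>0$ then $f(B)=h(B)$ and monotonicity gives (\ref{e:2}). If $h(B)=0$ then $f(A\cap B)+f(A\sem B)\ge2h(A)\ge f(A)+2f(B)$, which is (\ref{e:3}). This proves Theorem~\ref{t:comb}.

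\medskip
Each problem below asks for a min-cost spanning subgraph with the stated property.

\prob{Survivable Network (SN)}{There are $r_{uv}$ edge-disjoint $uv$-paths for every pair $u,v$.\\
\emph{Function:} $\max\{r_{uv}:u\in S,\ v\notin S\}$, which is proper.}

\prob{$(T,k)$-Constrained Forest ($(T,k)$-CF)}{A component that meets $T$ has at least $k$ nodes of $T$. The case $T=V$ is called $k$-CF.\\
\emph{Function:} the indicator of $\{S:1\le|S\cap T|<k\}$, which is terminal-monotone.}

\prob{$(k,\ell)$-Constrained Subgraph ($(k,\ell)$-CS)}{At least $\ell$ edges leave every non-empty set of fewer than $k$ nodes.\\
\emph{Function:} $\ell$ on these sets and $0$ elsewhere, which is monotone.}

\prob{Steiner Network Augmentation (SNA)}{Adding the subgraph to a given graph $G_0$ raises the edge-connectivity of every given pair.\\
\emph{Function:} the indicator of the minimum cuts of these pairs in $G_0$, which form an uncrossable family.}

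Terminal-monotone families also model versions of $(T,k)$-CF with weighted terminals, or with depots that exempt their component from the size bound.

The required separation routines exist. For a proper function see Lemma~\ref{l:tree}. For SNA, compute a minimum cut for each pair in the union of $G$ and $G_0$, with capacities $x$ on $G$ and a large capacity on each edge of $G_0$.

For a terminal-monotone family with a membership oracle for $\MM$, contract $R$ (if non-empty) to a node, and add this node to $T$ to obtain $T'$. The function $\kappa(Y)=\min\{x(\de(S)):S\cap T'=Y\}$ on subsets of $T'$ is symmetric and submodular, and is evaluated by a minimum cut computation. Goemans and Soto \cite{GS} showed that such a function can be minimized over a monotone family in polynomial time. A monotone function $h$ is handled by doing this for each family $\{S:h(S)\ge j\}$, $1\le j\le|E|$.

Table~\ref{tbl} lists some consequences.

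\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|l|}\hline
Combination & Separately & Here & Theorems\\ \hline\hline
SN and $(T,k)$-CF & $4$ & $2$ & \ref{t:main}, \ref{t:comb}(i)\\ \hline
SN and $k$-CF & $3.5$ & $2$ & \ref{t:main}, \ref{t:comb}(i)\\ \hline
SNA and $(k,\ell)$-CS, $\ell\ge2$ & $4$ & $2$ & \ref{t:main}, \ref{t:comb}(iii)\\ \hline
SN and $(k,\ell)$-CS, $\ell\ge2\max r_{uv}$ & $4$ & $2$ & \ref{t:main}, \ref{t:comb}(iii)\\ \hline
semi-uncrossable family and degree lower bounds & $3$ & $2$ & \ref{t:pd}(i)\\ \hline
semi-uncrossable family and $(k,\ell)$-CS, with copies & $4$ & $2$ & \ref{t:pd}(ii)\\ \hline
\end{tabular}
\caption{Approximation ratios. The second column adds the guarantees of \cite{CDW,J,N,WGMV} for the two parts; degree lower bounds alone can be met optimally.}
\label{tbl}
\end{table}

\section{Proof of Theorem~\ref{t:main}}\label{s:main}

For a set $I\subs E$ of edges already bought, let $P(I)$ be the polytope of the cut LP with the added constraints $x_e=1$ for $e\in I$. Put
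\[
\lp(I)=\min\Big\{\sum_{e\in E\sem I}c_ex_e:\ x\in P(I)\Big\}.
\]
An optimal extreme point can be computed in polynomial time by the ellipsoid method \cite{GLS}. We call $I'\subs E\sem I$ \textbf{good} if it is non-empty and
\[
c(I')+2\,\lp(I\cup I')\le2\,\lp(I).
\]
This can be tested in polynomial time. Starting from $I=\empt$ and adding good sets preserves $c(I)+2\,\lp(I)\le2\,\lp(\empt)$. So Theorem~\ref{t:main} follows from the next lemma.

\begin{lemma}\label{l:good}
If $I$ does not cover $f$, then a good set can be found in polynomial time.
\end{lemma}

The remainder of the section proves Lemma~\ref{l:good}. We first record three standard tools in the form we need. The first is the fractional token argument of Nagarajan, Ravi and Singh \cite{NRS}, with weights on nodes added. For such weights $z$, we write $z(S)$ for the total weight in $S$.

\begin{lemma}\label{l:count}
Let $\LL$ be a laminar family, $F$ a set of edges with values $0<x_e<1/2$, and $Z$ a set of nodes with weights $z_v>0$. Let $\chi_S\in\{0,1\}^{F\cup Z}$ be the incidence vector of $\de_F(S)\cup(S\cap Z)$. Suppose that the vectors $\chi_S$, $S\in\LL$, are linearly independent, and that $x(\de_F(S))+z(S)$ is an integer for each $S\in\LL$. Then $|\LL|\le|F|+z(Z)$. If moreover $Z=\empt$ and $F\ne\empt$, then $|\LL|<|F|$.
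\end{lemma}
\begin{proof}
An edge $e=uv\in F$ gives $x_e$ to the smallest set of $\LL$ containing $u$, the same to the smallest set containing $v$, and $1-2x_e$ to the smallest set containing both. A node $v\in Z$ gives $z_v$ to the smallest set containing it. If the receiving set does not exist, the amount is not given.

Let $S\in\LL$ have children $S_1,\dots,S_p$, and put $S^\circ=S\sem\bigcup_iS_i$ and $\psi=\chi_S-\sum_i\chi_{S_i}$. Only the following items give something to $S$ or have a non-zero entry in $\psi$.
\begin{center}
\begin{tabular}{l|c|c}
item & amount given to $S$ & entry in $\psi$\\ \hline
edge from $S^\circ$ to the outside of $S$ & $x_e$ & $1$\\
edge from $S^\circ$ to a child & $1-x_e$ & $-1$\\
edge between two children & $1-2x_e$ & $-2$\\
edge inside $S^\circ$ & $1$ & $0$\\
node of $Z\cap S^\circ$ & $z_v$ & $1$
\end{tabular}
\end{center}
The total received by $S$ differs by an integer from $\psi\cdot(x,z)$, which is an integer. It is positive because $\psi\ne0$. So every set receives at least $1$, and the first bound follows.

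The second bound is trivial if $\LL=\empt$. Otherwise, as $Z=\empt$, some edge $e\in F$ leaves a maximal set of $\LL$, and its amount $1-2x_e>0$ is not given.
\end{proof}

The second tool is Jain's uncrossing step \cite{J}, which also works with (\ref{e:3}). Let $x\ge0$ satisfy $x(\de(S))\ge f(S)$ for all $S$, and call $S$ \textbf{tight} if equality holds. Fix a set $F$ of edges of positive value, and let $\chi_S$ be the incidence vector of $\de_F(S)$. The \textbf{corners} of $A,B$ are their intersection, their union and their two differences.

\begin{lemma}\label{l:uncross}
Let $\LL$ be a laminar family of tight sets, and let $S$ be a tight set whose vector is outside the span of the vectors of $\LL$. Suppose that $S$ overlaps $L\in\LL$, and that $S,L$ in some order satisfy (\ref{e:1}), (\ref{e:2}) or (\ref{e:3}). Then some corner of $S,L$ is tight, has its vector outside this span, and overlaps fewer members of $\LL$ than $S$ does.
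\end{lemma}
\begin{proof}
In the inequality that holds, replace $f(\cdot)$ by $x(\de(\cdot))$. The right side is unchanged and the left side does not decrease. But each edge is counted on the left at most as often as on the right. Hence the two corners on the left are tight, and every edge of $F$ is counted equally often on both sides.

So the vectors of these corners sum to a combination of $\chi_S$ and $\chi_L$ with positive coefficients, and one of them is outside the span. Finally, $L$ overlaps no corner, while a set that overlaps a corner but not $L$ must overlap $S$.
\end{proof}

The third tool is from \cite{GGW}. Let $\la(u,v)$ denote the minimum capacity of a $uv$-cut. A \textbf{cut tree} \cite{GH} is a tree on the node set in which removing any edge $uv$ gives the two sides of a minimum $uv$-cut, called the fundamental cut of $uv$. The weight of $uv$ is $\la(u,v)$. For any two nodes, $\la$ equals the least weight on the tree path between them.

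\begin{lemma}\label{l:tree}
Let $q$ be a proper function on the nodes of a capacitated graph, and fix a cut tree. For every set $Y$ with $q(Y)>0$ there is a tree edge $uv$, with $u\in Y$ and $v\notin Y$, whose fundamental cut $S$ has $q(S)\ge q(Y)$. In particular, if some cut constraint of $q$ is violated, then so is the constraint of a fundamental cut.
\end{lemma}
\begin{proof}
Delete the tree edges leaving $Y$. Each resulting component is the complement of a disjoint union of sides of their fundamental cuts, and $Y$ is a disjoint union of components. Properness gives the first claim. The second holds since the capacity $\la(u,v)$ of $S$ is at most that of $Y$.
\end{proof}

We will use two immediate consequences of (\ref{e:host}). Let $A$ be a host.
\begin{itemize}
\item[(H1)] If $X\subs A$ and $f(X)<f(S)$, then $f(S\sem X)=f(S)$ when $X\subs S$, and $f(S\cup X)=f(S)$ when $X\cap S=\empt$.
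\item[(H2)] For disjoint $X,Y\subs A$, the largest of $f(X),f(Y),f(X\cup Y)$ occurs at least twice.
\end{itemize}
Note that a function on the subsets of a set $W$ that vanishes on $\empt$ and has the property in (H2) extends, by symmetry, to a proper function on $W\cup\{r\}$, where $r$ is a new node.

\subsection{Finding a host}

Let $x$ be an optimal extreme point of $P(I)$. If $x_e\ge1/2$ for some $e\notin I$, then $\{e\}$ is good. So assume from now on that $x_e<1/2$ for all $e\notin I$. Call a set $S$ \textbf{deficient} if $d_I(S)<f(S)$.

\begin{lemma}\label{l:host}
In polynomial time we can find two sets, at least one of which is a host $A$ such that $x(\de(A))=1$ and $A$ is the union of two disjoint deficient sets.
\end{lemma}
\begin{proof}
Let $F=\{e\notin I:x_e>0\}$. It is non-empty because $I$ does not cover $f$. A tight set has $x(\de_F(S))=f(S)-d_I(S)$. This is an integer, and it is positive if $\chi_S\ne0$.

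We grow a laminar family $\LL$ of tight sets with independent vectors, starting from $\LL=\empt$. By Lemma~\ref{l:count} we always have $|\LL|<|F|$. So there is a non-zero vector $\Delta$, supported on $F$, that is orthogonal to the vectors of $\LL$. Scale it so that $\|\Delta\|_1\le1/N$, where $N$ is a common denominator of $x$.

Both $x+\Delta$ and $x-\Delta$ satisfy the bounds on the variables and all constraints that are not tight at $x$. Since $x$ is extreme, one of them is infeasible. The separation routine then returns a set $S$ that is tight at $x$ and has $\chi_S\cdot\Delta\ne0$, so $\chi_S$ is outside the span.

While $S$ overlaps a member of $\LL$, we try to replace $S$ by a corner using Lemma~\ref{l:uncross}. If this always succeeds, we add the final set to $\LL$ and repeat. As $|\LL|$ cannot reach $|F|$, we eventually meet two overlapping tight sets with non-zero vectors that satisfy none of (\ref{e:1}), (\ref{e:2}), (\ref{e:3}) in either order. We return them. Both are deficient, and by Definition~\ref{d:main} one of them is a host. Call it $A$ and call the other $B$. Then $x(\de(A))=1$ and $d_I(A)=0$.

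We claim that $f(A\cap B)\ge f(B)$ and $f(A\sem B)\ge f(B)$. Observe the following.
\begin{itemize}
\item If $f(A\cap B)<f(B)$, then $f(B\sem A)=f(B)$ by (H1). As (\ref{e:2}) fails, $f(A\sem B)=0$.
\item If $f(A\sem B)<f(B)$, then $f(A\cup B)=f(B)$ by (H1). As (\ref{e:1}) fails, $f(A\cap B)=0$.
\end{itemize}
Each conclusion implies the other hypothesis. So if the claim is false, then $f(A\cap B)=f(A\sem B)=0$, contradicting (H2).

Since $d_I(A)=0$, an edge of $I$ that leaves $A\cap B$ or $A\sem B$ joins these two sets, and hence leaves $B$. There are fewer than $f(B)$ such edges, so both sets are deficient.
\end{proof}

Fix such a host $A$. We next choose the part of it in which edges will be bought. For $W\subs A$, let $H_W$ be obtained from $G$, with capacities $x$, by contracting $V\sem W$ to a node $r$.

\begin{lemma}\label{l:region}
From $A$ and $x$ we can compute at most $|V|$ pairs $(W,K)$ with $K\subs W\subs A$, one of which has the following properties.
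\begin{enumerate}[(a)]
\item $x(\de(W))\le1$, and $W$ is the union of two disjoint deficient sets.
\item $W\sem K$ has a partition $D_1,\dots,D_m$ (possibly $m=0$) such that $x(\de(D_i))<1$ and no subset of $D_i$ is deficient.
\item In $H_W$ we have $\la(u,v)\ge1$ for all distinct $u,v\in K$, and $\la(u,r)=x(\de(W))$ for some $u\in K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Root a cut tree of $H_A$ at $r$. Deleting its edges of weight less than $1$ divides it into classes. Each class defines a pair: $K$ is the class and $W$ is the subtree below its top node, with $r$ omitted from both. Thus $W=A$ for the root class, and $x(\de(W))<1$ for every other class.

Choose a lowest class whose set $W$ has a deficient subset. One exists, since $A$ has such a subset. Let $D_1,\dots,D_m$ be the subtrees of its child classes. Then (b) holds. Note that $x(\de(S))<1$ implies $f(S)=d_I(S)=0$.

For the root class, (a) is given by Lemma~\ref{l:host}. For any other class, let $X\subs W$ be deficient. From $f(W)=0$ and (H2) we get $f(W\sem X)=f(X)$, and from $d_I(W)=0$ we get $d_I(W\sem X)=d_I(X)$. So $W\sem X$ is deficient too.

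Nodes of one class have $\la\ge1$ in $H_A$, and further contraction does not decrease $\la$. For a non-root class, its top node $u$ has $\la(u,r)=x(\de(W))$ in $H_W$, because $W$ is a minimum cut between $u$ and its parent. For the root class, $K\ne\empt$, since otherwise $f(A)\le\max_if(D_i)=0$ by (H2). Any $u\in K$ then has $\la(u,r)=1=x(\de(W))$.
\end{proof}

\subsection{Rounding inside the host}

Fix a pair $(W,K)$ that satisfies (a)--(c). We have $f(D_i)=d_I(D_i)=0$ for all $i$, and so $f(K)=f(W)\le1$ by (H2). Let $E[W]$ be the set of edges with both ends in $W$. For $X\subs W$ put
\[
\de_W(X)=\de(X)\cap E[W],\qquad \beta(X)=x(\de(X)\cap\de(W)),
\]
\[
q(X)=\begin{cases}\max\{1,f(X\cap K)\}&\text{if }X\cap K\ne\empt,\\ 0&\text{otherwise.}\end{cases}
\]
The function $q$ inherits the property in (H2), so it extends to a proper function on $W\cup\{r\}$. Also $q(W)=1$. Say that a set \textbf{divides} $K$ if it contains some but not all nodes of $K$. If $X\subs W$ divides $K$, then $q(X)$ and $q(W\sem X)$ are both at least $q(W)$, and therefore
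\begin{equation}\label{e:sym}
q(X)=q(W\sem X).
\end{equation}

Consider the following LP, with variables $y\in[0,1]^{E[W]}$ and $z\in\mathbb{R}_{\ge0}^K$. One may think of $z_v$ as the value of a free edge $vr$.
\[
\textbf{(Q)}\qquad
\begin{array}{lll}
\min&\displaystyle\sum_{e\in E[W]\sem I}c_ey_e\\[3ex]
\text{s.t.}&y(\de_W(X))+z(X)\ge q(X)&\forall X\subs W\\
&z(K)=1\\
&y_e=1&\forall e\in I\cap E[W].
\end{array}
\]

\begin{lemma}\label{l:round}
Suppose that (Q) is feasible with optimum $\tau$. In polynomial time we can find $I'\subs E[W]\sem I$ with $c(I')\le2\tau$ such that, for every $X\subs W$ that divides $K$, at least $q(X)$ edges of $I\cup I'$ lie in $\de_W(X)$.
\end{lemma}
\begin{proof}
Lemma~\ref{l:tree} gives a separation routine for (Q). Starting with $I'=\empt$, compute an optimal extreme point $(y,z)$ of (Q) with $I\cup I'$ in place of $I$. If an edge $e\notin I\cup I'$ has $y_e\ge1/2$, add it to $I'$ and repeat. Each addition lowers the optimum by at least $c_e/2$, so $c(I')\le2\tau$.

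Consider the last extreme point. Let $F$ be its set of positive edges outside $I\cup I'$, and let $Z$ be the support of $z$, viewed as edges to $r$. The equation $z(K)=1$ says that $W$ is tight. Hence the vectors of the tight subsets of $W$ span $\mathbb{R}^{F\cup Z}$. Since $q$ is proper, it is skew-supermodular, and tight sets with non-zero vectors are positive. Repeated use of Lemma~\ref{l:uncross}, for $q$ on $W\cup\{r\}$, gives a laminar family $\LL$ of tight subsets of $W$ whose vectors form a basis. By Lemma~\ref{l:count},
\[
|F|+|Z|=|\LL|\le|F|+1 .
\]
So $Z=\{v\}$ for some $v\in K$, and $z_v=1$.

It follows that $y(\de_F(S))$ is an integer for every $S\in\LL$. If $F\ne\empt$, choose $|F|$ members of $\LL$ whose vectors remain independent when restricted to $F$. They contradict the second bound of Lemma~\ref{l:count}. Thus $F=\empt$, and $y$ is the incidence vector of $(I\cup I')\cap E[W]$.

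Now let $X$ divide $K$. One of $X$ and $W\sem X$ avoids $v$. Its constraint in (Q), together with (\ref{e:sym}), gives $y(\de_W(X))\ge q(X)$.
\end{proof}

We cannot spend all of $x$ on $E[W]$ to pay for $I'$, since other constraints may rely on paths through $W$. The next lemma reserves a vector $t$ that links the boundary of $W$ to $K$, and shows that the remainder pays for (Q).

The proof applies splitting-off to a fractional solution, in the manner of Goemans and Bertsimas \cite{GB}. We use Mader's theorem \cite{M}: if a node $s$ of a loopless multigraph has positive even degree and no cut edge is incident to it, then some two edges $us,sv$ can be replaced by an edge $uv$ without changing the edge-connectivity between any two nodes other than $s$.

\begin{lemma}\label{l:split}
There is a vector $t$ on $E[W]$, with $0\le t_e\le x_e$, such that:
\begin{enumerate}[(i)]
\item $t(\de_W(X))\ge\beta(X)$ for all $X\subs W\sem K$;
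\item (Q) is feasible and $\tau\le\sum_{e\in E[W]\sem I}c_e(x_e-t_e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $N$ so that all $Nx_e$ are even integers, and replace each edge $e$ of $H_W$ by $Nx_e$ copies. All degrees are even, so there is no cut edge, and this remains so under splitting-off. Apply Mader's theorem, discarding any loops created, until all nodes of $W\sem K$ are isolated.

We obtain a multigraph $H'$ on $K\cup\{r\}$ in which any two nodes $u,v$ have edge-connectivity $N\la(u,v)$, with $\la$ taken in $H_W$. Its edges represent edge-disjoint trails of the original multigraph whose inner nodes are in $W\sem K$. By (c), the degree of $r$ has not dropped. So every original edge at $r$ starts a trail that ends in $K$; call these the $r$-trails.

Let $Nt_e$ be the number of copies of $e\in E[W]$ on $r$-trails, and let $Nz_v$ be the number of $r$-trails that end at $v$. Then $z(K)=x(\de(W))\le1$. An $r$-trail whose first edge enters $X\subs W\sem K$ must later leave $X$ through $\de_W(X)$. This proves (i).

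Put $y=x-t$ on $E[W]$. Let $X\subs W$ divide $K$, and let $Y=X\cap K$. An edge of $H'$ that leaves $Y$ represents either an $r$-trail ending in $Y$, or a trail from $Y$ to $K\sem Y$, which crosses $\de_W(X)$. Hence
\[
y(\de_W(X))+z(X)\ge d_{H'}(Y)/N .
\]
The right side is at least $1$ by (c). We show that it is also at least $f(Y)$, assuming as we may that $f(Y)\ge1$.

Apply Lemma~\ref{l:tree} to $H_W$ and to the proper extension to $W\cup\{r\}$ of the restriction of $f$ to subsets of $W$. We get nodes $u\in Y$, $v\notin Y$ and a fundamental cut $S\subs W$ with
\[
\la(u,v)=x(\de(S))\ge f(S)\ge f(Y)\ge1 .
\]
As $x(\de(D_i))<1$, the node $v$ lies in no $D_i$. So $v$ is a node of $H'$, and $d_{H'}(Y)/N\ge\la(u,v)\ge f(Y)$.

Thus $(y,z)$ satisfies the constraints of all sets that divide $K$. Raise $z$ so that $z(K)=1$, and raise $y$ to $1$ on $I\cap E[W]$. Sets containing $K$ have $q=1$ and sets disjoint from $K$ have $q=0$, so we now have a feasible solution of (Q). This proves (ii).
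\end{proof}

\begin{lemma}\label{l:final}
The set $I'$ of Lemma~\ref{l:round} is good.
\end{lemma}
\begin{proof}
For any $S\subs V$ and any $i$, the set $S\cap D_i$ is not deficient and $d_I(D_i)=0$. Therefore
\begin{equation}\label{e:D}
d_I(S)\ge d_I(S\cap D_i)\ge f(S\cap D_i).
\end{equation}

We first show that $I'\ne\empt$. By (a), and since $K\ne\empt$, some deficient $X\subs W$ does not contain $K$. By (H2), $f(X)$ is at most the maximum of $f(X\cap K)$ and the values $f(X\cap D_i)$. By (\ref{e:D}), the latter values are at most $d_I(X)<f(X)$. So $f(X\cap K)\ge f(X)$. Hence $X$ divides $K$ and $q(X)>d_I(X)$, which forces $I'\ne\empt$.

Now define
\[
\hat x_e=\begin{cases}1&\text{if }e\in I\cup I',\\ t_e&\text{if }e\in E[W]\sem(I\cup I'),\\ x_e&\text{otherwise.}\end{cases}
\]
It suffices to prove that $\hat x\in P(I\cup I')$. Indeed, Lemma~\ref{l:split}(ii) then gives $\lp(I\cup I')\le\lp(I)-\tau$, while $c(I')\le2\tau$.

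Let $S\subs V$ have $k=f(S)\ge1$, and put $\alpha=x(\de(S)\sem E[W])$. The vector $\hat x$ equals $x$ outside $E[W]$ and is at least $t$ on $E[W]$. Counting edges, we have
\begin{align}
\hat x(\de(S))&=\alpha+\hat x(\de_W(S\cap W)),\notag\\
f(S\sem W)&\le x(\de(S\sem W))\le\alpha+\beta(S\cap W),\label{e:minus}\\
f(S\cup W)&\le x(\de(S\cup W))\le\alpha+\beta(W\sem S).\label{e:plus}
\end{align}
If $f(S\cap D_i)\ge k$ for some $i$, we are done by (\ref{e:D}). Otherwise (H2) and $f(D_i)=0$ give $f(D_i\sem S)=f(S\cap D_i)<k$ for all $i$. By (H1), we may then remove from $S$ all the sets $S\cap D_i$, or add to it all the sets $D_i\sem S$, without changing its requirement. There are three cases.
\begin{itemize}
\item $S\cap K=\empt$. Then $f(S\sem W)=k$. Lemma~\ref{l:split}(i) gives $\hat x(\de_W(S\cap W))\ge\beta(S\cap W)$, and (\ref{e:minus}) gives $\hat x(\de(S))\ge k$.
\item $K\subs S$. Then $f(S\cup W)=k$. Lemma~\ref{l:split}(i), applied to $W\sem S$, gives $\hat x(\de_W(S\cap W))\ge\beta(W\sem S)$, and (\ref{e:plus}) gives $\hat x(\de(S))\ge k$.
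\item $S$ divides $K$. By Lemma~\ref{l:round}, $\hat x(\de_W(S\cap W))\ge\max\{1,f(S\cap K)\}$. This suffices if $f(S\cap K)\ge k$. Otherwise (H1) lets us remove $S\cap K$ as well, so $f(S\sem W)=k$. Since $\beta(S\cap W)\le1$, (\ref{e:minus}) gives $k\le\alpha+1\le\hat x(\de(S))$.\qedhere
\end{itemize}
\end{proof}

The algorithm does not need to recognize hosts. For both sets of Lemma~\ref{l:host}, it computes the pairs of Lemma~\ref{l:region} and runs the procedure of Lemma~\ref{l:round} on each pair. It abandons any run that fails or exceeds the polynomial time bound of that lemma, and it tests each output for being good. By Lemma~\ref{l:final}, at least one output passes. This proves Lemma~\ref{l:good}, and with it Theorem~\ref{t:main}.

\section{Proof of Theorem~\ref{t:pd}}\label{s:pd}

We use the following facts from \cite{N} (Theorem~3(i), Corollary~4 and Lemmas~5 and~6 in the arXiv version). Let $\GG$ be semi-uncrossable, with family of cores $\CC$. Then $\GG^I$ is semi-uncrossable for any edge set $I$, and so is the union of $\GG$ with a monotone family. The cores are pairwise disjoint, and every inclusion-minimal cover $J$ of $\GG$ satisfies
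\begin{equation}\label{e:N}
\sum_{C\in\CC}d_J(C)\le2|\CC| .
\end{equation}

Let $f=\max\{\one_\FF,h\}$. For an edge set $I$ define $\GG_I=\FF^I\cup\HH_I$, where
\[
\HH_I=\begin{cases}\{\{v\}:d_I(\{v\})<h(\{v\})\}&\text{in case (i),}\\ \{S:h(S)\ge1,\ d_I(S)=0\}&\text{in case (ii).}\end{cases}
\]
By the facts above, $\GG_I$ is semi-uncrossable. Its cores can be computed, since the cores of $\HH_I$ are singletons in case (i) and components of $(V,I)$ in case (ii).

We run the growth phase of \cite{WGMV}, written in local ratio form. Start with $I_1=\empt$. In iteration $i$, let $\CC_i$ be the family of cores of $\GG_{I_i}$. For $e\notin I_i$ let $w_i(e)\le2$ be the number of these cores that $e$ leaves, and let $w_i(e)=0$ for $e\in I_i$. Subtract $\varepsilon_iw_i$ from the current costs, with $\varepsilon_i$ as large as non-negativity permits. Obtain $I_{i+1}$ by adding an edge with $w_i(e)>0$ whose current cost is zero. Stop at a set $I$ with $\GG_I=\empt$.

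We have $c\ge\sum_i\varepsilon_iw_i$, with equality on $I$. Put
\[
\gamma_i=\sum_{C\in\CC_i}\big(f(C)-d_{I_i}(C)\big);
\]
each term is at least $1$. Every feasible solution has $w_i$-weight at least $\gamma_i$. In case (i) this is because each edge of $I_i$ is used at most once, and in case (ii) because $d_{I_i}(C)=0$. So the optimum is at least $\sum_i\varepsilon_i\gamma_i$, and it suffices to form from edges of $I$ a solution $J$ with $w_i(J)\le2\gamma_i$ for all $i$.

In both cases we show that the edges of $J$ outside $I_i$ consist of a minimal cover of $\GG_{I_i}$ and at most $\gamma_i-|\CC_i|$ further edges. By (\ref{e:N}), this gives $w_i(J)\le2|\CC_i|+2(\gamma_i-|\CC_i|)=2\gamma_i$.

\medskip\noindent
\textbf{Case (i).} The set $I$ covers $f$. Scan it in reverse order, deleting each edge whose removal leaves a cover of $f$, and let $J$ be the result. Then $J\sem I_i$ is a minimal set whose union with $I_i$ covers $f$.

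In particular $J\sem I_i$ covers $\GG_{I_i}$, so it contains a minimal cover $J'$ of this family. The set $I_i\cup J'$ covers $\FF$. A node $v$ that still misses its degree bound forms a core in $\CC_i$, and lacks at most $f(\{v\})-d_{I_i}(\{v\})-1$ edges. Hence at most $\gamma_i-|\CC_i|$ further edges of $J\sem I_i$ complete $I_i\cup J'$ to a cover of $f$. By minimality, $J\sem I_i$ has no other edges.

\medskip\noindent
\textbf{Case (ii).} Apply the reverse scan to $I$ with respect to the family $\GG_\empt$, and let $J_1$ be the result. Then $J_1\sem I_i$ is a minimal cover of $\GG_{I_i}$.

For the higher levels of $h$ we use an edge selection rule known for monotone families \cite{GW-mon}. When an edge $e\in I$ was added, it joined two distinct components $X,Y$ of the current graph. Let $m_e=\max\{h(X),h(Y)\}$. Obtain $J$ by adding to $J_1$ another $\max\{m_e-1,0\}$ copies of each $e\in I$.

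Let $h(S)\ge2$, and let $e$ be the first edge of $I$ that leaves $S$. One of the two components joined by $e$ is contained in $S$, so $m_e\ge h(S)$. The added copies of $e$, together with an edge of $J_1$ leaving $S$, meet the requirement of $S$. Thus $J$ is feasible.

Fix $j\ge2$, and call a component $X$ active if $h(X)\ge j$. By monotonicity, the union of two components can be active only if both are. So adding an edge never increases the number of active components, and adding an edge with $m_e\ge j$ decreases it. The active components of $(V,I_i)$ belong to $\CC_i$. Hence at most $|\{C\in\CC_i:f(C)\ge j\}|$ edges of $I\sem I_i$ have $m_e\ge j$. Summing over $j\ge2$ bounds the number of added copies of these edges by $\gamma_i-|\CC_i|$. This completes the proof of Theorem~\ref{t:pd}.

\section{Concluding remarks}\label{s:concl}

We have carried the ratio $2$ for semi-uncrossable families over to integer requirements in two ways. Theorem~\ref{t:main} contains Jain's theorem, and Theorem~\ref{t:pd} contains Nutov's. We do not have a single pairwise condition that covers both theorems in full.

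For example, let $V=\{s,t,u,v\}$, and let $\FF$ consist of $A=\{s,t,u\}$ and all sets containing exactly one of $s,t$. This family is semi-uncrossable. However, $A$ and $B=\{s,v\}$ satisfy none of (\ref{e:1})--(\ref{e:3}), and neither of them is a host.

A natural common generalization would drop hosts altogether and weaken (\ref{e:3}) to
\[
f(A\cap B)+f(A\sem B)\ge f(A)+2f(B)-1 .
\]
For $0,1$ functions the resulting condition is exactly semi-uncrossability. We do not know whether the cut LP has integrality gap $2$ for all such functions.

\end{document}
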